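# A short proof that recognizing conic TDI systems is hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pap proved that recognizing Hilbert bases, or equivalently totally dual integral (TDI) conic systems with integer coefficients, is co-NP-complete, even for 0–1 vectors with at most three ones. This note gives a shorter, self-contained proof. The vectors in the reduction are the edges of a bipartite graph with one extra coordinate, and the main step is to compare two roundings of a fractional $b$-matching.

## 1 Introduction

A rational system $Ax\le b$ is *totally dual integral* (*TDI*) if the program $\min\{y^\top b: y\ge 0,\ y^\top A=c^\top\}$ is solved by an integer vector whenever $c$ is integer and the minimum is finite. The notion goes back to Edmonds and Giles [3], and it underlies many min-max theorems of combinatorial optimization.

For a finite set $S\subseteq\mathbb Z^n$, write $\operatorname{cone}(S)$ for the set of its nonnegative combinations and $\operatorname{int.cone}(S)$ for the set of its nonnegative integer combinations. An integer vector in $\operatorname{cone}(S)\setminus\operatorname{int.cone}(S)$ is a *hole*, and $S$ is a *Hilbert basis* if it has no hole. Giles and Pulleyblank [5] characterized TDI systems by means of Hilbert bases. For a conic system $Ax\le 0$ with integer $A$ the link is immediate. Every feasible dual solution is optimal, so the system is TDI exactly when the rows of $A$ form a Hilbert basis.

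In fixed dimension, TDI systems can be recognized in polynomial time, by a result of Cook, Lovász and Schrijver [1]. Ding, Feng and Zang [2] showed that the general problem is co-NP-complete, and Pap [9] then settled the conic case.

**Theorem 1.1** (Pap [9]). *It is co-NP-complete to decide whether a given finite set of integer vectors is a Hilbert basis. The problem stays co-NP-complete for sets of 0–1 vectors with at most three ones each.*

We give a simpler proof of this theorem. Like Pap, we encode satisfying assignments by chordless cycles in a ring of variable and clause gadgets, and we take each conflict edge both with and without an extra coordinate. The laborious part of [9] is to show that an unsatisfiable formula gives a Hilbert basis. There one determines the support of a linearly independent representation, colors it, and separates cases by the parity of a cycle and by the number of 3-edges of each color.

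We make the ring bipartite and place the extra coordinate outside it. A fractional representation can then be rounded. If two extreme roundings both fail, a single inequality shows that their difference contains a cycle around the ring, and any chord of that cycle repairs the rounding. No case analysis is needed.

The characteristic vector of a node set or of an edge $g$ is denoted by $\chi$, as in $\chi_g\in\mathbb Z^V$. That of an edge set $M$ is denoted by $\mathbf 1_M\in\mathbb Z^E$. Given a graph $(V,E)$ and $b\in\mathbb Z^V$, a *$b$-matching* is a vector $y\in\mathbb R_+^E$ with $\sum_{g\in E}y(g)\chi_g=b$. We write $y(F)=\sum_{g\in F}y(g)$.

For a related hardness result see Qu and Lee [10], who point out that the integer decomposition property is hard to test for edge polytopes. That argument combines the odd cycle criterion of Ohsugi and Hibi [7] with the NP-completeness of detecting its failure (see [6]). We use neither result.

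## 2 Proof of Theorem 1.1

*Proof.* We begin with membership in co-NP, completing the sketch in [9]. Let $S\subseteq\mathbb Z^n$ be finite, let $C=\operatorname{cone}(S)$ and $S_0=\{v\in S:-v\in C\}$, and let $L$ be the lattice generated by $S_0$. For $v\in S_0$ there is a positive integer $m$ with $-mv\in\operatorname{int.cone}(S)$, so $-v=(m-1)v-mv\in\operatorname{int.cone}(S)$. Hence $L\subseteq\operatorname{int.cone}(S)$.

The certificate is an integer vector $z\in C\setminus L$ such that $z-v\notin C$ for all $v\in S\setminus S_0$. It can be checked in polynomial time, since linear programming and lattice membership are polynomial [11, Chapters 13 and 5]. Such a $z$ is a hole, because a nonnegative integer combination giving $z$ could use only vectors of $S_0$.

Conversely, suppose that $S$ has a hole, and let $Z=\{\sum_{v\in S}\mu_v v:0\le\mu_v\le1\}$. Dropping the integer parts of the coefficients turns any hole $h$ into a hole $h'\in Z$ with $h-h'\in C$. Among the finitely many holes in $Z$, choose $z$ with $z+C$ inclusionwise maximal. It has polynomial size and is not in $L$. If $z-v\in C$ for some $v\in S$, then $z-v$ is a hole, so $z-v-z'\in C$ for some hole $z'\in Z$. Then $z+C\subseteq z'+C$, and maximality gives $z'-z\in C$. Adding the two vectors yields $-v\in C$, that is, $v\in S_0$. So $z$ is a certificate.

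For hardness, take a 3SAT formula $\varphi$ with variables $x_1,\dots,x_p$ and clauses $c_1,\dots,c_q$. Let $X_i$ consist of two nodes, labeled $x_i$ and $\bar x_i$. Let $C_j$ consist of one new node for each literal of $c_j$, labeled by that literal. With further single nodes $s,t,u_i,w_j$, form the cyclic sequence

$$s,\ u_0,\ X_1,\ u_1,\ \dots,\ X_p,\ u_p,\ w_0,\ C_1,\ w_1,\ \dots,\ C_q,\ w_q,\ t .$$

Define a graph $G=(V,E)$ on these nodes as follows (see Figure 1).

- Join any two nodes in cyclically consecutive terms. Two of these edges get names: $e=ts$ and $f=u_pw_0$.
- Join a node of $X_i$ to a node of $C_j$ whenever their labels are opposite literals. Let $K$ be the set of these edges.

```
    s -- u_0 -- X_1 -- u_1 -- ... -- X_p -- u_p
    |            :                    :      |
  e |            :     edges of K     :      | f
    |            :                    :      |
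    t -- w_q -- C_q -- ... -- w_1 -- C_1 -- w_0
```

*Figure 1: The graph $G$. Edges of $K$ may run between any $X_i$ and any $C_j$.*

Call a node *odd* or *even* according to the position of its term in the sequence. The odd nodes are $s$, the $w_j$ and the nodes of the sets $X_i$. Every edge has one odd and one even end, so $G$ is bipartite. The output of the reduction is

$$S=\{(\chi_g,0): g\in E\setminus\{e,f\}\}\ \cup\ \{(\chi_g,1): g\in K\cup\{e,f\}\}\ \subseteq\ \mathbb Z^V\times\mathbb Z .$$

These are 0–1 vectors with at most three ones, and they can be listed in polynomial time. We show that $S$ has a hole if and only if $\varphi$ is satisfiable.

A *choice-cycle* goes once around the sequence, using one node of each term. Every cycle that contains $e$ and avoids $K$ is a choice-cycle, since its path from $s$ to $t$ must pass through $u_0,\dots,u_p,w_0,\dots,w_q$ in this order. All chords of a choice-cycle belong to $K$.

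**Claim 2.1.** *The formula $\varphi$ is satisfiable if and only if some choice-cycle has no chord.*

*Proof.* A choice-cycle amounts to a truth assignment, which makes the literals chosen in the sets $X_i$ true, together with one literal from each clause. It has a chord exactly when one of the literals chosen from the clauses is false. □

For a $b$-matching $y$, put

$$\operatorname{lo}(y)=y(e)+y(f),\qquad \operatorname{hi}(y)=y(e)+y(f)+y(K).$$

**Claim 2.2.** *An integer vector $(b,k)$ is in $\operatorname{cone}(S)$ if and only if $\operatorname{lo}(y)\le k\le\operatorname{hi}(y)$ for some $b$-matching $y$. It is in $\operatorname{int.cone}(S)$ if and only if $y$ can be chosen integral.*

*Proof.* In a nonnegative combination of $S$, let $y(g)$ be the total coefficient of the vectors belonging to the edge $g$. The only freedom left by $y$ is how to divide $y(g)$ between $(\chi_g,0)$ and $(\chi_g,1)$ for $g\in K$. So the last coordinate can be any number from $\operatorname{lo}(y)$ to $\operatorname{hi}(y)$. If $y$ is integral, the integral divisions give all integers in this range. □

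Suppose first that $\varphi$ is satisfiable. Let $Q$ be a chordless choice-cycle and let $b=\chi_{V(Q)}$. Weight $1/2$ on the edges of $Q$ gives a $b$-matching with $\operatorname{lo}=\operatorname{hi}=1$. The only integral $b$-matchings are the two perfect matchings of $Q$. Both $e$ and $f$ lead from an even term to the next one, so they lie in the same perfect matching. Thus one matching has $\operatorname{lo}=\operatorname{hi}=2$ and the other has $\operatorname{lo}=\operatorname{hi}=0$. By Claim 2.2, $(b,1)$ is a hole.

For the converse we need one identity. The edges leaving the top row of Figure 1 are $e$, $f$ and those of $K$. Within that row, add the degree equations of the odd nodes and subtract those of the even nodes. Every $b$-matching $y$ then satisfies

$$y(K)+y(e)-y(f)=b(s)+\sum_{i=1}^p b(X_i)-\sum_{i=0}^p b(u_i). \tag{1}$$

In particular, the left side depends only on $b$.

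Suppose now that $\varphi$ is unsatisfiable, and let $(b,k)$ be an integer vector in $\operatorname{cone}(S)$. Take a $b$-matching $\lambda$ with $\operatorname{lo}(\lambda)\le k\le\operatorname{hi}(\lambda)$. By Claim 2.2 it suffices to find an integral one.

The $b$-matchings $y$ with $\lfloor\lambda\rfloor\le y\le\lceil\lambda\rceil$ form a polytope containing $\lambda$, and its vertices are integral. Indeed, no node meets exactly one edge of non-integer weight. If such edges exist, they therefore contain a cycle, which is even, and adding $\pm\varepsilon$ alternately along it moves the point in two opposite directions within the polytope.

Let $y$ be a vertex minimizing $\operatorname{lo}$, and let $y'$ be a vertex maximizing $\operatorname{hi}$. Then $\operatorname{lo}(y)\le k\le\operatorname{hi}(y')$, so one of them is as required unless

$$\operatorname{hi}(y)<k<\operatorname{lo}(y').$$

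Assume this. The difference $d=y'-y$ has entries in $\{0,\pm1\}$, so

$$2\ \le\ \operatorname{lo}(y')-\operatorname{hi}(y)\ =\ d(e)+d(f)-y(K)\ \le\ 2 .$$

Hence $d(e)=d(f)=1$, $y(K)=0$ and $k=\operatorname{lo}(y)+1$. By (1) we also have $y'(K)=0$, so $d$ vanishes on every edge of $K$.

Direct the edges with $d=1$ towards their odd ends and those with $d=-1$ towards their even ends. Since $d$ sums to zero at each node, in-degrees equal out-degrees, and so $e$ lies on a directed cycle $Q$. It avoids $K$, so it is a choice-cycle. The signs of $d$ alternate along $Q$, and the edges of $Q$ with $d=-1$ form a perfect matching $M$ of $Q$. Note that $e,f\notin M$ and $y\ge\mathbf 1_M$.

By Claim 2.1, $Q$ has a chord $g\in K$. As $G$ is bipartite, deleting the ends of $g$ from $Q$ leaves two paths, each with an even number of nodes. Their perfect matchings together with $g$ form a matching $N$ with the same node set as $M$. The left side of (1) is $0$ for $\mathbf 1_M$, hence also for $\mathbf 1_N$. Since $N\cap K=\{g\}$, this forces $f\in N$ and $e\notin N$. Therefore

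$$y''=y-\mathbf 1_M+\mathbf 1_N$$

is an integral $b$-matching with $\operatorname{lo}(y'')=\operatorname{lo}(y)+1=k\le\operatorname{hi}(y'')$. Thus $(b,k)\in\operatorname{int.cone}(S)$, and $S$ is a Hilbert basis. □

### 2.1 Acknowledgments

Claim 2.1 is the counterpart of the claim with the same number in [9]. The chain of gadgets already appears in the work of Ding, Feng and Zang [2], and it resembles the reduction for paths avoiding forbidden pairs by Gabow, Maheshwari and Osterweil [4]. The rounding of bipartite $b$-matchings is classical [11, Chapter 19]. Splitting an alternating cycle along a chord is a familiar device from the study of toric ideals of bipartite graphs, see for example [8].
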